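# A Short Proof of the Full Rate for Discretized Wavelet Density Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $(X_t)$ be a strictly stationary process whose marginal density $f$ lies in $B^s_{p,q}$, and put $s'=s-1/p+1/2$. Leblanc proved that $n=[T^{(2s'+1)/(2s')}]$ observations in $[0,T]$, equally spaced or drawn uniformly, suffice for the linear wavelet estimator of $f$ to have mean integrated square error $O(1/T)$. We derive both results from one inequality about the time lag between two observations picked at random. The same inequality gives the theorem for continuous observation, which the original proof imports.

## 1 Introduction

We estimate the marginal density $f$ of a real strictly stationary process $(X_t,\ t\ge0)$ on $I=[-K,K]$. Let $(\varphi_{j,k})_{k\in K_j}$ be the orthonormal scaling functions at level $j$ of a multiresolution analysis on $I$. A *design* is a probability measure $\nu$ on $[0,T]$, possibly random, independent of the process. It defines the estimator

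$$f^*=\sum_{k\in K_j}\alpha^*_k\,\varphi_{j,k},\qquad \alpha^*_k=\int\varphi_{j,k}(X_t)\,\nu(dt).\tag{1}$$

The three estimators of Leblanc [Le] correspond to three designs:

- **continuous observation**, giving $\hat f_T$: here $\nu(dt)=dt/T$;
- **regular deterministic design**, giving $\bar f_{n,T}$: here $\nu$ puts mass $1/n$ at each $t_i=iT/n$, $1\le i\le n$;
- **uniform random design**, giving $\tilde f_{n,T}$: here $\nu$ puts mass $1/n$ at each of $n$ independent uniform points $t_1,\dots,t_n$ of $[0,T]$.

The "full rate" $1/T$ goes back to Castellana and Leadbetter [CL]. For $\bar f_{n,T}$ and $\tilde f_{n,T}$ it is obtained in [Le] by comparison with $\hat f_T$. That proof takes two results from [Le1], the risk bound for $\hat f_T$ and a variance bound for its coefficients. It then estimates the two discretization errors by different methods: a covariance expansion for the grid, and conditioning on the trajectory for the random design.

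The variance of a sampled estimator can also be bounded directly. On a regular grid this is done for kernels by Bosq [Bo] and by Amorino and Gloter [AG, Proposition 1], and for histograms by Lejeune [Lj]. Projection estimators are studied by Comte and Merlevède [CM]; see the accounts in [AG] and [Lj]. For renewal sampling, Masry [Ma] and Lejeune [Lj] integrate covariances against a bounded renewal density. These are the closest arguments to ours. We borrow from them the direct approach and the use of a bounded density of lags. From Lemma 1 of [Le] we borrow the bounds on a single covariance and the comparison of a monotone sum with an integral.

Our simplification is to average over the lag first, at a fixed pair of points of the state space. The design and the dependence assumption then enter through a single inequality, (5) below, which is immediate for each design. One calculation, which on the grid amounts to the classical one, replaces both discretization lemmas of [Le] and the probabilistic part of both imported results. No discretization error has to be estimated. The only other ingredient is the classical deterministic bound on the bias, which we also prove.

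Sections 2 and 3 give the assumptions and examples. The theorems are stated in Section 4 and proved in Section 5, with the bias bound in the Appendix. Section 6 discusses the sample size and the hypotheses, and is not needed for the proofs.

## 2 Assumptions

The process is measurable and strictly stationary, and $f$ is bounded. For $u>0$ the pair $(X_0,X_u)$ has a density $f_u$, and $g_u(x,y)=f_u(x,y)-f(x)f(y)$ is taken jointly measurable in $(u,x,y)$. We use one of two conditions.

**C1:** There is $M<\infty$ such that $\int_0^\infty|g_u(x,y)|\,du\le M$ for all $(x,y)\in I^2$.

**C2:** There is a nonincreasing function $\pi$ on $]0,\infty[$, with $M=\int_0^\infty\pi(u)\,du<\infty$, such that $|g_u|\le\pi(u)$ on $I^2$ for all $u>0$.

Clearly **C2** implies **C1**. In [Le], **C1** is printed as finiteness of the integral on each square $[-Q,Q]^2$. It has to be read as boundedness on each square: with pointwise finiteness alone, Theorems 1 and 3 are false (Section 6.2).

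The scaling functions are bounded and are extended by zero outside $I$. We use only the following properties, in which $A$ and the integer $N$ do not depend on the level $j$.

**W1:** The orthonormal family $(\varphi_{j,k})_{k\in K_j}$ has at most $A2^j$ members, each supported in an interval of length at most $A2^{-j}$.

**W2:** Its span contains the polynomials of degree less than $N$ on $I$, and $N>s'$.

The interval bases of [CDV] with $N>s'$ vanishing moments have these properties at every level from their coarsest one on. A compactly supported scaling function of class $C^{r+1}$, as in [Le], gives at least $r+2$ vanishing moments [Da, Corollary 5.5.2]. Since $s'\le s$, **W2** covers the usual convention $s\le r+1$. Some relation of this kind is implicit in [Le] and cannot be omitted (Section 6.3).

## 3 Examples

The ergodic diffusions listed in [Le, Section 3] are stated there to satisfy **C2**. The reading of **C1** therefore makes no difference for them.

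Condition **C2** is also compatible with every bounded density $f$. Let $F$ be its distribution function, let $Y$ be stationary Brownian motion on $\mathbb R/\mathbb Z$, and set $X_t=F^{-1}(Y_t)$. The Fourier series of the heat kernel gives

$$|g_u|\le 2\|f\|_\infty^2\sum_{m\ge1}e^{-cm^2u}$$

for an absolute constant $c>0$. The right side is decreasing and integrable in $u$.

## 4 Main Results

Let $f\in B^s_{p,q}$ with $1\le p\le2$, $1\le q\le\infty$ and $s>1/p$. Let $K>0$ be arbitrary and $T\ge1$. The estimators are taken at a level $j=j_0$ such that $2^{j_0}$ is within fixed constant factors of $T^{1/(2s')}$, so any rounding is allowed. We write $\|\cdot\|_{2,K}$ for the norm of $L_2(I)$. The expectation $\mathbb E$ is over both the process and the design.

**Theorem 1** *Under* **C1**,
$$\mathbb E\|\hat f_T-f\|_{2,K}^2\le C/T.$$

**Theorem 2** *Under* **C2**, *for every $n\ge[T^{(2s'+1)/(2s')}]$,*
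$$\mathbb E\|\bar f_{n,T}-f\|_{2,K}^2\le C/T.$$

**Theorem 3** *Under* **C1**, *for every $n\ge[T^{(2s'+1)/(2s')}]$,*
$$\mathbb E\|\tilde f_{n,T}-f\|_{2,K}^2\le C/T.$$

The numbering is that of [Le], whose main results are Theorems 2 and 3. The constant $C$ does not depend on $n$ or $T$. It depends on the process only through upper bounds for $M$, $\|f\|_\infty$ and $\|f\|_{B^s_{p,q}}$.

## 5 Proofs

Write $\varphi_k=\varphi_{j,k}$ and $\alpha_k=\int\varphi_kf$. Let $P_j$ be the orthogonal projection of $L_2(I)$ onto the span of the $\varphi_k$. For continuous observation we put $n=\infty$.

**Proposition 1** *Assume* **C2** *for the regular design and* **C1** *for the other two. Then for all $j$, $n$ and $T$,*

$$\mathbb E\|f^*-f\|_{2,K}^2\le\|f-P_jf\|_{2,K}^2+A\|f\|_\infty\frac{2^j}{n}+\frac{2A^2M}{T}.\tag{2}$$

**Proofs of Theorems 1, 2 and 3:** Take $j=j_0$. By the bias bound (Lemma 1 in the Appendix), the first term of (2) is $O(2^{-2j_0s'})=O(1/T)$. The second term is $O(1/T)$ because $n\ge\frac12T^{1+1/(2s')}$. ∎

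**Proof of Proposition 1:** By Pythagoras' theorem,

$$\|f^*-f\|_{2,K}^2=\|f-P_jf\|_{2,K}^2+\sum_k(\alpha_k^*-\alpha_k)^2.\tag{3}$$

Given $\nu$, draw two instants independently from $\nu$, and let $U$ be the distance between them. In all three cases $\mathbb P(U=0)=1/n$. Put $c_k(u)=\operatorname{cov}(\varphi_k(X_0),\varphi_k(X_u))$. Since the process is stationary and independent of $\nu$, writing the square as a double integral gives

$$\mathbb E(\alpha_k^*-\alpha_k)^2=\mathbb E\iint c_k(|t-t'|)\,\nu(dt)\,\nu(dt')=\mathbb E\,c_k(U).\tag{4}$$

Next, for all $(x,y)\in I^2$,

$$\mathbb E\big[\,|g_U(x,y)|\,;\ U>0\,\big]\le\frac{2M}{T}.\tag{5}$$

Indeed, for continuous observation and for the uniform design, the law of $U$ has density $(1-\frac1n)\frac2T(1-\frac uT)\le\frac2T$ on $]0,T]$, so (5) follows from **C1**. For the regular design, $U$ is a multiple of $\delta=T/n$ and takes each value with probability at most $2/n=2\delta/T$. By **C2**, the left side of (5) is then at most $\frac2T\sum_{m\ge1}\delta\,\pi(m\delta)\le\frac2T\int_0^\infty\pi$.

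Now $c_k(0)\le\int\varphi_k^2f\le\|f\|_\infty$, while $c_k(u)=\iint\varphi_k(x)\varphi_k(y)g_u(x,y)\,dx\,dy$ for $u>0$. So Fubini's theorem and (5) give

$$\Big|\,\mathbb E\,c_k(U)-\frac{c_k(0)}n\Big|\le\frac{2M}{T}\,\|\varphi_k\|_1^2\le\frac{2M}{T}\,A2^{-j},\tag{6}$$

the last step being Cauchy–Schwarz on the support of $\varphi_k$. Summing over the at most $A2^j$ indices $k$, and using (3) and (4), we obtain (2). ∎

## 6 Comments

### 6.1 The sample size is minimal

In [Le], "minimal" refers to the smallest $n$ for which the upper bound is $O(1/T)$. Since (6) is two-sided, it also gives minimality for the risk itself.

For almost every $x\in I$, the function $y\mapsto\sum_k\varphi_k(x)\varphi_k(y)$ has integral $P_j1(x)=1$ and is supported in an interval of length $2A2^{-j}$. By Cauchy–Schwarz, its squared norm $\sum_k\varphi_k(x)^2$ is at least $2^j/(2A)$. Also $\sum_k\alpha_k^2\le\int f^2\le\|f\|_\infty$. Hence (3), (4) and (6) give

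$$\mathbb E\|f^*-f\|_{2,K}^2\ge\frac1n\Big(\frac{2^j}{2A}\int_If-\|f\|_\infty\Big)-\frac{2A^2M}{T}.$$

If $\int_If>0$, a risk $O(1/T)$ at level $j_0$ therefore forces $n\ge cT^{(2s'+1)/(2s')}$ for some $c>0$ and all large $T$. For the pointwise risk of regularly sampled diffusions, a lower bound over all estimators is proved in [AG].

### 6.2 Pointwise finiteness cannot replace C1

Let $f$ be a $C^\infty$ density, positive on $]-K,K[$ and zero elsewhere, with distribution function $F$. Partition $[0,1[$ into half-open intervals $S_m$ of lengths $\ell_m$, infinitely many of which lie in $[1/3,2/3]$.

Let $Y_0$ be uniform on $[0,1[$, and redraw $Y$ uniformly at the times of a Poisson process of rate one. Between these times, let $Y$ move as Brownian motion modulo $\ell_m$ in the interval $S_m$ that contains it. Then $X_t=F^{-1}(Y_t)$ is stationary with density $f$, and

$$g_u(x,y)=e^{-u}f(x)f(y)\big(H_u(F(x),F(y))-1\big).$$

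Here $H_u$ is the periodized Gaussian kernel on each $S_m^2$ and vanishes elsewhere. On $S_m^2$ we have $0\le H_u\le\ell_m^{-1}+u^{-1/2}$. Thus $\int_0^\infty|g_u(x,y)|\,du$ is finite at every point.

On $S_m^2$ the kernel $H_u-\ell_m^{-1}$ has nonnegative Fourier coefficients, so it is positive semidefinite. With $B_m=F^{-1}(S_m)\cap I$, this gives for $u>0$

$$\sum_kc_k(u)\ge e^{-u}D_j,\qquad D_j=\sum_m\ell_m^{-1}\|P_j(f1_{B_m})\|_{2,K}^2-\|f\|_2^2.$$

The projections $P_j$ converge strongly to the identity. Moreover $\ell_m^{-1}\int_{B_m}f^2\ge\inf_{B_m}f$, and this is bounded away from zero for infinitely many $m$. By Fatou's lemma, $D_j\to\infty$.

For continuous observation and for the uniform design with $n\ge2$, we have $\mathbb P(0<U\le1)\ge1/(2T)$. By (3) and (4), $T$ times the risk is at least $D_{j_0}/(2e)$ for large $T$, and so tends to infinity.

### 6.3 The order of the basis matters

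Suppose the wavelet has exactly $N$ vanishing moments. In the circle example of Section 3, choose a smooth compactly supported density $f$ that agrees on $I$ with a polynomial of degree exactly $N$. The interior wavelet coefficients at level $j$ all equal $c\,2^{-j(N+1/2)}$ with $c\ne0$, and their number is of order $2^j$. The squared bias at level $j_0$ is then at least of order $T^{-N/s'}$. Thus all three theorems fail when $s'>N$.

## 7 Appendix: Besov spaces

Write $s=m+\sigma$ with $m$ an integer and $0<\sigma\le1$, and put $\Delta_hv=v(\cdot+h)+v(\cdot-h)-2v$. Let $L=\|f\|_{B^s_{p,q}}$ be the norm defined by differences, as in [Le]. That definition uses first differences when $\sigma<1$ and second differences when $\sigma=1$. In either case it gives

$$\|f\|_p\le L,\qquad\Big\|\,h^{-\sigma}\|\Delta_hf^{(m)}\|_p\Big\|_{L_q(]0,\infty[,\ dh/h)}\le2L.\tag{7}$$

For the Besov space on $I$, apply what follows to an extension of $f$ to the line.

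The next lemma is classical. It combines the Besov embedding with Jackson's inequality (see [HKPT, Chapters 8 and 9]). We include a proof along standard lines.

**Lemma 1** *Under* **W1** *and* **W2**, *if $1\le p\le2$ and $s'>0$, then $\|f-P_jf\|_{2,K}\le CL\,2^{-js'}$.*

**Proof of Lemma 1:** Let $R\ge1$. By (7), some $h\in[1/R,2/R]$ satisfies $\|\Delta_hf^{(m)}\|_p\le8LR^{-\sigma}$. The Fourier transform of $\Delta_hf^{(m)}$ is $(2\cos h\xi-2)(i\xi)^m\mathcal Ff(\xi)$. On $R\le|\xi|<2R$ we have $1\le|h\xi|\le4$, so the multiplier has modulus at least $(2-2\cos1)R^m$. The inequalities of Hölder and Hausdorff–Young give

$$\|\mathcal Ff\|_{L_2(R\le|\xi|<2R)}\le CR^{1/p-1/2}R^{-m}\|\Delta_hf^{(m)}\|_p\le CLR^{-s'}.$$

They also give $\|\mathcal Ff\|_{L_2(|\xi|<1)}\le CL$. Cutting $\mathcal Ff$ at the powers of two and using Plancherel's theorem, we can write $f=\sum_{l\ge0}b_l$ in $L_2(\mathbb R)$, with $b_l$ smooth and

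$$\|b_l\|_2\le CL2^{-ls'},\qquad\|b_l^{(N)}\|_2\le2^{lN}\|b_l\|_2.\tag{8}$$

Let $b$ be one of these functions. Tile the line by intervals $J$ of length $\eta=A2^{-j}$. Let $J^*$ be the concentric interval of length $3\eta$, and let $Q$ be the Taylor polynomial of $b$ of degree $N-1$ at its centre. By **W2**, $P_jQ=Q$. By **W1**, the values of $P_jv$ on $J\cap I$ depend only on those of $v$ on $J^*\cap I$. So on $J\cap I$,

$$b-P_jb=(\mathrm{Id}-P_j)\big((b-Q)1_{J^*\cap I}\big).$$

Since $\mathrm{Id}-P_j$ is a contraction, Taylor's formula yields

$$\|b-P_jb\|_{L_2(J\cap I)}\le\|b-Q\|_{L_2(J^*)}\le(3\eta)^N\|b^{(N)}\|_{L_2(J^*)}.$$

Summing the squares over $J$ gives $\|b-P_jb\|_{2,K}\le C2^{-jN}\|b^{(N)}\|_2$. We also have $\|b-P_jb\|_{2,K}\le\|b\|_2$. By (8), and because $0<s'<N$,

$$\|f-P_jf\|_{2,K}\le CL\sum_{l\ge0}2^{-ls'}\min\big(1,2^{(l-j)N}\big)\le C'L\,2^{-js'}.\qquad∎$$
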